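\documentclass[10pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=5.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\newcommand{\nn}[1]{\lVert #1\rVert_*}
\newcommand{\no}[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

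\title{Condition-Free Direction Recovery for the\\ Nuclear Norm along Matrix Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing $\nn{G+\lambda\Theta}$ over a scalar $\lambda$ is dual to finding the steepest direction in the spectral-norm ball under one linear constraint. The work that bisection or smoothing needs to approximate this direction is unbounded, even for $2\times2$ matrices. We show that, in exact arithmetic, a feasible matrix within Frobenius distance $\eps$ of the minimum-norm optimal direction can be computed with high probability from $O(\log^2q+\log\log(1/\eps))$ matrix factorizations, where $q$ is the smaller dimension. The constant is absolute, and nothing is assumed about ranks, spectral gaps, or uniqueness. A deterministic method uses $O(\rank\Theta+\log q+\log\log(1/\eps))$ factorizations, and its dependence on $\eps$ is optimal among algebraic computations. The proofs rest on two gap-free inequalities. The derivative of the polar factor along the line is bounded by Poisson kernels placed at the zeros of the squared norms of the compound matrices. The distance to these zeros also controls the relative change of the curvature of the nuclear norm.
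\end{abstract}

\noindent{\small\textbf{Key words.} nuclear norm minimization, polar factor, compound matrices, Bernstein inequality, direction recovery, condition-free complexity

\smallskip\noindent\textbf{AMS subject classifications.} 15A18, 15A22, 15A60, 65Y20, 90C25}

\section{Introduction}\label{sec:intro}
The optimal direction attached to a nuclear-norm minimum on a matrix line can be arbitrarily ill conditioned. We prove that the number of factorizations needed to recover it is nevertheless bounded independently of the matrix entries.

\paragraph{The direction problem.}
Take $G,\Theta\in\R^{m\times n}$ and a real $b$ with $|b|<\nn\Theta$, and put $q=\min(m,n)$. The operator, Frobenius, and nuclear norms are written $\no\cdot$, $\nf\cdot$, and $\nn\cdot$, and $\ip XY=\tr(X^TY)$. We consider the dual pair
\begin{equation}\label{eq:problem}
 \max_{\no\Phi\le1,\ \ip\Theta\Phi=b}\ip G\Phi=\min_{\lambda\in\R}\phi(\lambda),
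 \qquad \phi(\lambda)=\nn{G+\lambda\Theta}-b\lambda .
\end{equation}
The spectral sphere optimizer (SSO)~\cite{sso} meets this problem at every step, with $b=0$ and $\rank\Theta=1$. The most powerful test between two quantum states is another instance.

Following Wang, Zhang, and Xu~\cite{wzx}, we call the maximizer of least Frobenius norm the \emph{center} $\bar\Phi$. An \emph{$\eps$-direction} is a matrix $\widehat\Phi$ with
\[
 \no{\widehat\Phi}\le1,\qquad \ip\Theta{\widehat\Phi}=b,\qquad \nf{\widehat\Phi-\bar\Phi}\le\eps .
\]
This is a forward-error requirement, which a small objective gap does not imply. Without the linear constraint, one singular value decomposition (SVD) solves the problem, whatever the conditioning of $G$. We ask how much the constraint adds.

\paragraph{Why bisection and smoothing are not uniform.}
Write $A(\lambda)=G+\lambda\Theta$ and $P(\lambda)=\msign A(\lambda)$, where $\msign$ sends each positive singular value to one. SSO bisects on $\lambda$ and returns $P(\lambda)$. The method of~\cite{wzx} first smooths the nuclear norm at a scale $\delta$. To see the limits of both, let $b=0$, $\eta>0$, and
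\begin{equation}\label{eq:example}
 G=\begin{pmatrix}1&\eta\\ \eta&0\end{pmatrix},\qquad
 \Theta=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
With $s=\lambda+1$ we have
\[
 \phi=\sqrt{s^2+4\eta^2},\qquad
 P=\frac1\phi\begin{pmatrix}s&2\eta\\2\eta&-s\end{pmatrix},\qquad
 \bar\Phi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The polar factor has error $\eps$ only when $|s|=O(\eta\eps)$, so bisection needs order $\log(1/(\eta\eps))$ halvings. The Huber-smoothed direction is $\min(1,\eta/\delta)\bar\Phi$, so $\delta$ must be as small as $\eta$. No tolerance or smoothing scale chosen from $\eps$ and the size of the data works for all $\eta$.

\paragraph{What replaces the breakpoints.}
For diagonal data, \eqref{eq:problem} is a weighted median problem, solved by binary search among the points where $A(\lambda)$ loses rank. In \eqref{eq:example} the determinant is constant and there is no such point. The rapid turn of $P$ is marked instead by the zeros $s=\pm\ii\sqrt2\,\eta$ of $\nf{A}^2$. In general we use the complex zeros of the sums of squared $r\times r$ minors, for all $r$. These at most $q(q+1)$ points account for every rapid change of the direction.

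\paragraph{Contributions.}
The upper bounds below hold for every real rectangular line.
\begin{enumerate}
\item Section~\ref{sec:mechanism} bounds $\nf{P'}$ and $|\phi'''|/\phi''$ in terms of these zeros. Neither bound involves a singular value or a gap.
\item Sections~\ref{sec:det}--\ref{sec:random} compute an $\eps$-direction deterministically with $O(\rank\Theta+\log q+\log\log(1/\eps))$ factorizations, and with high probability with
\[
 O\bigl(\log^2q+\log\log(1/\eps)\bigr)
\]
factorizations. The second bound, Theorem~\ref{thm:random}, is the main result.
\item Section~\ref{sec:lower} shows that the term $\log\log(1/\eps)$ is necessary for algebraic computations, and explains the role of exact arithmetic.
\end{enumerate}

\paragraph{Relation to existing analysis.}
The closest work is~\cite{wzx}. For a fixed line with an isolated boundary minimum, it finds the exact smoothing bias and recovers the center by bisection, with constants that depend on the line. It closes by asking for uniformity in the boundary condition and the spectral gaps. Example~\eqref{eq:example} excludes a bias bound valid for all lines, and we obtain uniformity for the cost of recovery instead. To our knowledge, no data-independent bound on that cost was known.

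The usual perturbation bounds for the polar factor contain inverse singular values~\cite{li95} or require a multiplicative perturbation~\cite{li97}. Theorem~\ref{thm:speed} derives a bound of a different kind from the Bernstein inequality for rational functions~\cite{be}. Theorem~\ref{thm:curv} is a quantitative relative of the results that zero curvature forces flatness, found in~\cite[Theorem~3.2]{wzx} and, for hyperbolicity cones, in~\cite{ren06}. Its last step is Rogosinski's coefficient estimate~\cite{rog}.

Doubly logarithmic bounds are known for polynomial zeros~\cite{ren87} and for the trust-region equation~\cite{ye}. They involve a ratio $R/\eps$ with $R$ determined by the data. We borrow from~\cite{ye} the use of geometric bisection before Newton's method. The data-independent bounds of~\cite{pk} for semidefinite programs do not give polynomial cost here, since the standard formulations of \eqref{eq:problem} have many variables or exponential order. Annuli free of singularities are a familiar device~\cite{bn}. Random compressions have been used for Smith forms~\cite{kks} and singular pencils~\cite{hmp}, and our halving argument is the sampling method of~\cite{clarkson,hw}.

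Section~\ref{sec:apps} gives two applications. The appendices prove the two lemmas behind the randomized method.

\section{The exact direction and the cost of recovery}\label{sec:setup}
We first fix the algebraic data and the unit of cost. We then reduce recovery to finding an interval on which the polar factor moves little.

\subsection{Compounds, the singular set, and the cost model}
Let $k\ge1$ be the largest rank of $A(\lambda)$. For $0\le r\le k$, let $\omega_r(\lambda)$ be the $r$th compound of $A(\lambda)$, the array of its $r\times r$ minors, with $\omega_0=1$. Let $E_r(\lambda)$ be the sum of the squares of these minors. It is a nonzero real polynomial of degree at most $2\min(r,\rank\Theta)$. For real $\lambda$, $E_r=\|\omega_r\|^2$ is the $r$th elementary symmetric function of the squared singular values, so
\begin{equation}\label{eq:Delta}
 \Delta(t,\lambda):=\det\bigl(I+t^2A(\lambda)^TA(\lambda)\bigr)=\sum_{r=0}^kt^{2r}E_r(\lambda).
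\end{equation}
Norms without subscripts are Euclidean.

The \emph{singular set} $\cZ\subset\C$ consists of the zeros of $E_1\cdots E_k$. Its real points are those where $\rank A(\lambda)<k$. At all other real points $P$ and $\phi$ are analytic. Counting zeros with multiplicity, put
\begin{equation}\label{eq:nu}
 \nu_r(\lambda)=\sum_{E_r(z)=0,\ \im z>0}\frac{\im z}{|\lambda-z|^2},
 \qquad \nu=\nu_1+\dots+\nu_k .
\end{equation}
The sum $\nu_r$ has at most $r$ terms, each with integral $\pi$ over $\R$.

One \emph{factorization} means any of the following, on matrices with at most $m+n$ rows and columns:
\begin{itemize}
\item an SVD;
\item the finite eigenvalues of a regular complex pencil;
\item $O((m+n)^3)$ arithmetic operations, square roots, comparisons, and draws from distributions that do not depend on the entries of the data.
\end{itemize}
These operations are exact, as are the evaluations in~\cite[Section~6]{wzx}. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $0<\eps\le1/4$.

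\subsection{Testing a multiplier}
Let $U_0,V_0$ be orthonormal bases of the left and right null spaces of $A(\lambda)$. By~\cite{watson}, the subgradients of the nuclear norm at $A(\lambda)$ are the matrices
\begin{equation}\label{eq:subgrad}
 P(\lambda)+U_0WV_0^T,\qquad \no W\le1 .
\end{equation}
Thus $\partial\phi(\lambda)=[a-\nn C,\,a+\nn C]$, where $a=\ip\Theta{P(\lambda)}-b$ and $C=U_0^T\Theta V_0$. A feasible $\Phi$ has $\ip G\Phi=\ip{A(\lambda)}\Phi-b\lambda$. Hence, at any minimizer $\lambda$, the optimal directions are the matrices \eqref{eq:subgrad} with $\ip CW=-a$; compare~\cite[Proposition~2.1]{wzx}.

Let $\clip$ be the Frobenius projection onto the spectral ball, which replaces each singular value $\sigma$ by $\min(\sigma,1)$. If $|a|\le\nn C$, the piecewise linear equation $\ip C{\clip(\theta C)}=-a$ has a real solution $\theta$. The matrix $W=\clip(\theta C)$ minimizes $\frac12\nf W^2-\theta\ip CW$ on the ball, so it gives the center.

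Therefore $O(1)$ factorizations at $\lambda$ either return $\bar\Phi$ exactly or tell on which side of $\lambda$ all minimizers lie. We call this a \emph{test}. From now on we fix a minimizer $\lambda^\star$ and assume that no test hits a minimizer, since otherwise the computation is over.

\begin{lemma}[From an interval to a direction]\label{lem:finish}
Suppose $\lambda_1<\lambda^\star<\lambda_2$, the interval $(\lambda_1,\lambda_2)$ misses $\cZ$, and $\int_{\lambda_1}^{\lambda_2}\nf{P'}\le\eps/2$. Then $O(1)$ factorizations give an $\eps$-direction.
\end{lemma}
\begin{proof}
Since $\phi$ is differentiable at $\lambda^\star$, we have $a=0$ there and $\bar\Phi=P(\lambda^\star)$. Let $M$ be the value of $P$ at the midpoint, so $\nf{M-\bar\Phi}\le\eps/2$. Project $M$ onto the set \eqref{eq:subgrad} at $\lambda_i$ by taking $W=\clip(U_0^TMV_0)$, and call the result $\Phi_i$. That set contains the one-sided limit of $P$ at $\lambda_i$, so $\nf{\Phi_i-M}\le\eps/2$. Monotonicity of $\partial\phi$ gives $\ip\Theta{\Phi_1}\le b\le\ip\Theta{\Phi_2}$. A convex combination of $\Phi_1$ and $\Phi_2$ is therefore an $\eps$-direction.
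\end{proof}

\section{The spectral mechanism without gaps}\label{sec:mechanism}
We need to know how fast the direction can turn, and on what scale $\phi$ is nearly quadratic. The singular set answers both questions.

\subsection{How fast the polar factor can turn}
\begin{theorem}[Bernstein inequality for the polar factor]\label{thm:speed}
For every real $\lambda\notin\cZ$,
\[
 \nf{P'(\lambda)}\le8k^3\,\nu(\lambda).
\]
In particular $\int_{\R\setminus\cZ}\nf{P'}\le8\pi k^5$.
\end{theorem}
In example \eqref{eq:example}, $\nf{P'}=2\sqrt2\,\eta/(s^2+4\eta^2)$ lies between $\nu$ and $2\nu$ for all $s$ and $\eta$. The proof of the theorem expresses $P$ through bounded quantities to which the following classical inequality applies~\cite{be}. We include its short proof.

\begin{lemma}[Rational Bernstein inequality]\label{lem:bern}
Let $Q\ne0$ be a complex polynomial with no zeros in the open upper half-plane. Let $F$ be a real vector polynomial with $\|F\|\le|Q|$ on $\R$. At real points where $Q\ne0$,
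\[
 \bigl\|(F/|Q|)'\bigr\|\le\sum_{Q(z)=0}\frac{|\im z|}{|\lambda-z|^2}.
\]
\end{lemma}
\begin{proof}
Pairing with a unit vector, we may take $F$ scalar. Real zeros of $Q$ can be cancelled from both polynomials. The maximum principle then gives $|F/Q|\le1$ on the closed upper half-plane. For $|\zeta|<1$, all zeros of $Q-\zeta F$ thus lie below the real axis, so its argument is nonincreasing on $\R$.

Write $Q=|Q|e^{-\ii\vartheta}$ and $v=F/|Q|$. The derivative $\vartheta'$ is the sum in the statement. Monotonicity of the argument says
\[
 \im\Bigl[(-\ii\vartheta'e^{-\ii\vartheta}-\zeta v')\,\overline{(e^{-\ii\vartheta}-\zeta v)}\Bigr]\le0 .
\]
At a given point choose $\zeta=\ii te^{-\ii\vartheta}$ with $-1<t<1$. The inequality becomes $\vartheta'+tv'\ge0$, and so $|v'|\le\vartheta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
\emph{Bounded coordinates.} Put
\[
 x_r=\|\omega_r\|,\qquad \hat\omega_r=\omega_r/x_r,\qquad g_i=x_{i+1}x_{i-1}/x_i^2\quad(1\le i<k).
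\]
Newton's inequalities for elementary symmetric functions give $0<g_i\le1$. Factor $E_r=|Q_r|^2$ on $\R$, where $Q_r$ has no zeros in the open upper half-plane. Apply Lemma~\ref{lem:bern} to the pairs $(\omega_r,Q_r)$ and $(\omega_{i+1}\otimes\omega_{i-1},Q_i^2)$. With $\nu_0=0$, we obtain
\begin{equation}\label{eq:coords}
 \|\hat\omega_r'\|\le\nu_r,\qquad |g_i'|\le2\nu_i .
\end{equation}

\emph{A formula for the polar factor.} Define a bilinear map by
\[
 \cC_r(X,Y)_{ij}=\sum_{I\ni i,\ J\ni j}\pm X_{I,J}\,Y_{I\setminus i,\,J\setminus j},
\]
where $|I|=|J|=r$ and the signs are those of cofactor expansion. The gradient of $\|\omega_r\|^2$ with respect to the matrix $A$ is $2\cC_r(\omega_r,\omega_{r-1})$. Each $(I,J)$ contains $r^2$ pairs $(i,j)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:Cbound}
 \nf{\cC_r(X,Y)}\le r\|X\|\,\|Y\|.
\end{equation}
Differentiate the expansion of $\det(I+t^2A^TA)$ with respect to $A$. Terms with $r>k$ have zero gradient, and
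\[
 A(I+t^2A^TA)^{-1}=\Delta^{-1}\sum_{r=1}^kt^{2r-2}\cC_r(\omega_r,\omega_{r-1}).
\]
Since $\int_0^\infty\sigma(1+t^2\sigma^2)^{-1}dt=\pi/2$ for $\sigma>0$, integration gives
\begin{equation}\label{eq:polar}
 P=\sum_{r=1}^k\theta_r\,\cC_r(\hat\omega_r,\hat\omega_{r-1}),\qquad
 \theta_r=\frac2\pi\int_0^\infty\frac{t^{2r-2}x_rx_{r-1}}{\sum_jt^{2j}x_j^2}\,dt .
\end{equation}

\emph{The weights.} Substituting $t=ux_{r-1}/x_r$ yields $\theta_r=\frac2\pi\int_0^\infty du/D$. Here $D=\sum_{j=0}^kD_j$, with $D_{r-1}=1$, $D_r=u^2$, and
\[
 \frac{D_j}{D_{j-1}}=u^2(g_r\cdots g_{j-1})^2\quad(j>r),\qquad
 \frac{D_j}{D_{j+1}}=\frac{(g_{j+1}\cdots g_{r-1})^2}{u^2}\quad(j<r-1).
\]
Thus $\theta_r$ depends only on the $g_i$, and $D\ge1+u^2$ gives $\theta_r\le1$.

For $i\ge r$, the variable $g_i$ occurs only in the terms with $j>i$, with exponent at most $2k$. Each of these terms satisfies $D_j\le u^2g_i^2D_{j-1}$. Hence
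$0\le g_i\,\partial D/\partial g_i\le2k\min(1,u^2g_i^2)\,D$, and
\[
 \Bigl|\frac{\partial\theta_r}{\partial g_i}\Bigr|
 \le\frac{4k}\pi\int_0^\infty\frac{\min(1,u^2g_i^2)}{g_i(1+u^2)}\,du\le\frac{8k}\pi\le3k .
\]
The integral was bounded by splitting it at $u=1/g_i$. For $i<r$ the same argument applies to the terms with $j<i$, with $1/u$ in place of $u$.

Now differentiate \eqref{eq:polar} in $\lambda$ and use \eqref{eq:coords} and \eqref{eq:Cbound}:
\[
 \nf{P'}\le\sum_{r=1}^kr\,(\nu_r+\nu_{r-1}+6k\nu)\le\bigl(2k+3k^2(k+1)\bigr)\nu\le8k^3\nu .\qedhere
\]
\end{proof}

\subsection{Why the curvature changes slowly}
Newton's method needs a bound on $\phi'''$ relative to $\phi''$, however small $\phi''$ is. Analyticity alone does not give such a bound, but the eigenvalue structure does.

\begin{theorem}[Uniform rigidity]\label{thm:curv}
For every real $\lambda\notin\cZ$,
\[
 |\phi'''(\lambda)|\le\frac{24k}{\operatorname{dist}(\lambda,\cZ)}\,\phi''(\lambda).
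\]
\end{theorem}
\begin{proof}
Put $\rho=\operatorname{dist}(\lambda,\cZ)/(4k)$ and let $|z-\lambda|<\rho$. The ratio $E_r(z)/E_r(\lambda)$ is a product of at most $2k$ factors within $1/(4k)$ of one. It therefore differs from one by at most $e^{1/2}-1<2/3$. By \eqref{eq:Delta},
\[
 |\Delta(t,z)-\Delta(t,\lambda)|\le\tfrac23\bigl(\Delta(t,\lambda)-1\bigr)\qquad(t>0).
\]
So $\log(\Delta(t,z)/\Delta(t,\lambda))$ is holomorphic in $z$ and bounded by a multiple of $\min(1,t^2)$. On the real axis, $\nn A=\frac1\pi\int_0^\infty t^{-2}\log\Delta\,dt$. Hence $\phi$ extends holomorphically to the disc.

For real $A$, the nuclear norm is the sum of the $q$ largest eigenvalues of $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, and so it is the largest eigenvalue of the $q$th additive compound of this matrix. Thus on $\R$ the function $\phi$ is the largest eigenvalue of a real symmetric pencil $L(z)=L_0+zL_1$. The identity $\det(\phi(z)I-L(z))=0$ persists on the disc. If $v$ is a unit eigenvector of $L(z)$ for $\phi(z)$, then
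\[
 \psi(z):=\frac{\phi(z)-\phi(\lambda)}{z-\lambda}
 =v^*L_1v-\frac{\phi(\lambda)-v^*L(\lambda)v}{z-\lambda}.
\]
The last numerator is nonnegative. Hence $\im\psi\ge0$ on the upper half-disc.

Let $a_j=\phi^{(j)}(\lambda)/j!$. For $0<t<\rho$ and $j\ge1$,
\[
 a_{j+1}t^j=\frac2\pi\int_0^\pi\im\psi(\lambda+te^{\ii\theta})\sin j\theta\,d\theta .
\]
From $|\sin2\theta|\le2\sin\theta$ we get $|a_3|t\le2a_2$. Letting $t\uparrow\rho$ gives $|\phi'''|\le6\phi''/\rho$.
\end{proof}

\section{Recovery from the singular set}\label{sec:det}
The distance from $\lambda^\star$ to $\cZ$ can be arbitrarily small, and we do not try to estimate it. We place $\lambda^\star$ in an annulus free of $\cZ$. Theorem~\ref{thm:speed} then shows that $P$ can move only near the two rims.

A \emph{cell} $\cI$ consists of a real base point $c$, a sign $\varsigma$, and radii $0\le\rho_-<\rho_+<\infty$ such that
\[
 \rho_-<x^\star<\rho_+,\qquad x^\star=\varsigma(\lambda^\star-c).
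\]
On a cell we regard functions of $\lambda=c+\varsigma x$ as functions of $x$. For $K\ge2$ put
\[
 \cI[K]=\{z\in\C:\ \rho_-/K<|z-c|<K\rho_+\}.
\]
The cell is \emph{clear} if $\cI[2]\cap\cZ=\emptyset$.

A bounded open interval containing $\lambda^\star$ is a cell with $\rho_-=0$, based at either endpoint. Since $\phi(\lambda^\star)\le\phi(0)$, we have $|\lambda^\star|<1+2\nn G/(\nn\Theta-|b|)$. This supplies an initial cell.

\subsection{Moving a cell away from a finite set}
\begin{lemma}[Refinement]\label{lem:refine}
Given a cell $\cI$, a finite set $Z\subset\C$, and $K\ge2$, one can find with $O(\log K+\log(2+|Z|))$ tests a cell $\cI'$ such that
\[
 \cI'[K]\cap Z=\emptyset,\qquad \cI'[2]\subset\cI[2].
\]
\end{lemma}
\begin{proof}
We first describe a \emph{radial pass}. Locate $x^\star$ by binary search among the numbers $K^{\pm1}|z-c|$, $z\in Z$. This gives a subinterval $(\rho_-',\rho_+')$ containing none of them. It is either disjoint from, or contained in, each interval $(|z-c|/K,\,K|z-c|)$.

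If it is disjoint from all of them, the new radii define a cell whose $K$-annulus misses $Z$, and the pass \emph{succeeds}. Otherwise $\rho_+'\le K^2\rho_-'$. Then $\lceil\log_2(4K^3)\rceil$ bisections give an open interval $J\ni\lambda^\star$, inside the old one, of length $|J|\le|\lambda^\star-c|/(4K)$. Any cell with base point in $\bar J$ and outer radius at most $|J|$ has its $K$-annulus in the disc
\begin{equation}\label{eq:disc}
 |z-\lambda^\star|<\tfrac12|\lambda^\star-c| .
\end{equation}

Apply a radial pass to $\cI$. If it succeeds, we are done. If not, the disc \eqref{eq:disc} lies in $\cI[2]$, so every later cell inside $J$ has the required inclusion. By binary search, shrink $J$ to an open interval containing no real part of a point of $Z$. One more test, at the midpoint, identifies the endpoint $c'$ nearer to $\lambda^\star$. Then $|\lambda^\star-c'|\le\operatorname{dist}(\lambda^\star,Z)$.

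Apply a second pass to this interval, based at $c'$. If it succeeds, we are done. If not, it returns an interval whose $K$-annulus lies in the disc \eqref{eq:disc} with $c'$ in place of $c$. That disc misses $Z$.
\end{proof}
We use the lemma with $|Z|=O(q^2)$, so its sorting costs $O(1)$ factorizations.

\subsection{Recovery on a clear cell}
\begin{proposition}[Recovery on a clear cell]\label{prop:clear}
From a clear cell, an $\eps$-direction can be computed with $O(\log q+\log\log(1/\eps))$ factorizations.
\end{proposition}
\begin{proof}
Let $x\in[\rho_-,\rho_+]$ be positive. In the coordinate of the cell, each $z\in\cZ$ satisfies $|z|\le\rho_-/2$ or $|z|\ge2\rho_+$. In both cases $|x-z|\ge x/2$. Its term in \eqref{eq:nu} is at most $2\rho_-/x^2$ in the first case and $1/\rho_+$ in the second. There are at most $k^2$ terms. Theorems~\ref{thm:speed} and~\ref{thm:curv} give
\begin{equation}\label{eq:cellbounds}
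 \nf{P'(x)}\le16k^5\Bigl(\frac{\rho_-}{x^2}+\frac1{\rho_+}\Bigr)\le\frac{32k^5}x,
 \qquad |\phi'''(x)|\le\frac{48k}x\,\phi''(x).
\end{equation}
Let $j\ge0$ be the least integer with $\tau:=2^{-2^j}\le\eps/(200k^5)$. Then $j=O(\log\log(k/\eps))$. Compare $x^\star$ with $\rho_-/\tau$ and with $\tau\rho_+$.

\emph{Far from both rims.} Suppose $\rho_-/\tau<x^\star<\tau\rho_+$. By \eqref{eq:cellbounds}, the integral of $\nf{P'}$ over this interval is at most $32k^5\tau\le\eps/2$. Lemma~\ref{lem:finish} applies.

\emph{Near a rim.} Otherwise we know an interval $(x_1,x_2)\ni x^\star$ in the cell with $x_1>0$ and $x_2/x_1\le1/\tau$. A test at $\sqrt{x_1x_2}$ halves $\log(x_2/x_1)$. After $j+O(\log 2k)$ tests we have $x_2/x_1\le1+1/(200k)$. Gronwall's inequality and \eqref{eq:cellbounds} give
\begin{equation}\label{eq:ratio}
 \phi''(y)\le\exp\bigl(48k|y-x|/x_1\bigr)\,\phi''(x)\qquad(x,y\in[x_1,x_2]).
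\end{equation}
If $\phi''$ vanishes somewhere on this interval, then $\phi$ is constant on it, and a test at $x_1$ returns $\bar\Phi$. So assume $\phi''>0$.

Starting at $x_1$, apply Newton's method to $\phi'$ and project each iterate onto $[x_1,x_2]$. One SVD $A=U\Sigma V^T$ gives both derivatives. Indeed $d\phi/d\lambda=\ip\Theta P-b$, and with $B=U^T\Theta V$,
\[
 \phi''=\sum_{i<l\le k}\frac{(B_{il}-B_{li})^2}{\sigma_i+\sigma_l}
 +\sum_{i\le k}\frac1{\sigma_i}\Bigl(\sum_{l>k}B_{il}^2+\sum_{l>k}B_{li}^2\Bigr);
\]
see~\cite[Appendix~A]{wzx}. Before projection, a Newton step multiplies $x-x^\star$ by $1-\phi''(y)/\phi''(x)$ for some $y$ between $x$ and $x^\star$. The scaled error $\xi=48k|x-x^\star|/x_1$ starts below $1/4$. By \eqref{eq:ratio}, one step reduces it to at most $\xi(e^\xi-1)\le2\xi^2$.

After $j$ steps $2\xi\le\tau$, so $|x-x^\star|<\tau x_1$. The integral of $\nf{P'}$ over $(x-\tau x_1,x+\tau x_1)\cap(x_1,x_2)$ is at most $64k^5\tau\le\eps/2$. Lemma~\ref{lem:finish} applies again.
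\end{proof}

\begin{theorem}[Deterministic recovery]\label{thm:det}
For all $G,\Theta\in\R^{m\times n}$ and $|b|<\nn\Theta$, an $\eps$-direction can be computed deterministically with
\[
 O\bigl(\rank\Theta+\log q+\log\log(1/\eps)\bigr)
\]
factorizations.
\end{theorem}
\begin{proof}
Let $p=\rank\Theta$. The singular values at $2p+1$ integer points determine $k$ and, by interpolation, all the $E_r$. Their zeros are the eigenvalues of $k$ companion matrices of order at most $2p$. Grouping these into block diagonal matrices of order at most $2q$, we obtain $\cZ$ from $O(p)$ factorizations. Lemma~\ref{lem:refine} with $Z=\cZ$ and $K=2$ gives a clear cell, and Proposition~\ref{prop:clear} completes the computation.
\end{proof}
For the rank-one normal of SSO the count is $O(\log q+\log\log(1/\eps))$.

\section{Recovery without computing the singular set}\label{sec:random}
When $\Theta$ has large rank, computing $\cZ$ dominates the cost. We avoid it with two tools. For any one index $r$, a single eigenvalue problem gives a substitute for the zeros of $E_r$. A few SVDs then screen all indices at once for zeros near the current cell.

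Fix an integer $N\ge\max(2q,100)$, which will control the failure probability. The powers of $N$ below enter the cost only through their logarithms.

\subsection{Compression and screening}
Let $U\in\C^{m\times k}$ and $V\in\C^{n\times k}$ have independent standard complex Gaussian entries, and let $U_r,V_r$ be their first $r$ columns. Put
\[
 p_r(\lambda)=\det\bigl(U_r^TA(\lambda)V_r\bigr)/r! .
\]
The zeros of $p_r$ are the finite eigenvalues of an $r\times r$ pencil.

\begin{lemma}[Compression]\label{lem:compress}
With probability at least $1-N^{-3}$,
\begin{equation}\label{eq:compress}
 N^{-44}E_r(\lambda)\le|p_r(\lambda)|^2\le N^6E_r(\lambda)
 \qquad\text{for all }\lambda\in\R,\ 1\le r\le k .
\end{equation}
\end{lemma}
Appendix~\ref{app:compress} proves this from a small-ball estimate and the length bound in \eqref{eq:coords}.

To a cell we attach, in its coordinate $x$, the \emph{windows}
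\[
 W_+=[N^{53}\rho_+,\,N^{61}\rho_+],\qquad W_-=[N^{-61}\rho_-,\,N^{-53}\rho_-].
\]
The second is omitted when $\rho_-=0$. Call an integer $d\in[0,r]$ \emph{allowed} for $r$ if $\rho_->0$, or if $2d$ is the order of vanishing of $E_r$ at $c$. The screening inequality is
\begin{equation}\label{eq:screen}
 x^{-2d}E_r(x)\le N^{51}\rho_+^{-2d}E_r(\rho_+).
\end{equation}

\begin{lemma}[Screening]\label{lem:screen}
Suppose $E_r(\rho_+)>0$ and $d$ is allowed for $r$. If \eqref{eq:screen} holds on at least half of each window, measured by $dx/x$, then $E_r$ has no zero in $\cI[2]$.
\end{lemma}
Appendix~\ref{app:screen} proves this by the maximum principle.

One SVD gives the values of all the $E_r$ at a point. Their orders of vanishing at $c$ also cost one factorization. Indeed, let $\kappa_1\le\dots\le\kappa_k$ be the exponents of $\lambda-c$ in the Smith form of $A(\lambda)$. Then $E_r$ vanishes to order $2(\kappa_1+\dots+\kappa_r)$. The nonzero $\kappa_i$ are the sizes of the Jordan blocks of the pencil at $c$. The staircase algorithm of~\cite{bvd} finds them, together with $k$, in $O((m+n)^3)$ operations.

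\subsection{The randomized method}
Put $T=\lceil11\log_2N\rceil$.

\medskip
\noindent\textbf{Algorithm 5.1} (Condition-free recovery).
\begin{enumerate}
\item Compute $k$ and an initial cell $\cI$. Draw $U$ and $V$. Set $R=\{1,\dots,k\}$.
\item Perform $\lfloor\log_2k\rfloor+1$ rounds as follows, stopping early if $R$ is empty.
\begin{enumerate}
\item Draw $T$ independent uniform indices from $R$. Let $Z$ be the set of zeros of the corresponding $p_r$.
\item Refine $\cI$ by Lemma~\ref{lem:refine}, with this $Z$ and $K=N^{63}$.
\item Draw $T$ independent points from each window of $\cI$, with density proportional to $1/x$.
\item Remove $r$ from $R$ if $E_r(\rho_+)>0$ and, for some allowed $d$, inequality \eqref{eq:screen} holds at all the drawn points.
\end{enumerate}
\item Apply the method of Proposition~\ref{prop:clear} to $\cI$.
\end{enumerate}

\begin{theorem}[Condition-free recovery]\label{thm:random}
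For all $G,\Theta\in\R^{m\times n}$, $|b|<\nn\Theta$, and $N\ge\max(2q,100)$, Algorithm~5.1 uses
\[
 O\bigl(\log(2q)\log N+\log\log(1/\eps)\bigr)
\]
factorizations and returns an $\eps$-direction with probability at least $1-1/N$.
\end{theorem}
\begin{proof}
A round uses $T$ eigenvalue problems, $O(\log N)$ tests, at most $2T+1$ further SVDs, and at most one staircase reduction. Together with Proposition~\ref{prop:clear}, this gives the cost. It remains to show that the final cell is clear. Condition on matrices $U,V$ that satisfy \eqref{eq:compress}.

\emph{Removed indices have no nearby zeros.} Condition on the cell produced in step 2(b). Suppose $E_r$ has a zero in $\cI[2]$ and $E_r(\rho_+)>0$. By Lemma~\ref{lem:screen}, each allowed $d$ passes step 2(d) with probability at most $2^{-T}\le N^{-11}$. There are at most $N^2$ pairs $(r,d)$. So, except with probability $N^{-9}$, no index removed in this round has a zero in $\cI[2]$. This stays true in later rounds, because the sets $\cI[2]$ decrease.

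\emph{Indices with distant compressed zeros are removed.} Suppose $p_r$ has no zero in $\cI[K]$. In the coordinate of the cell, let $d$ count its zeros with $|z|\le\rho_-/K$. Then
\[
 p_r(x)=\gamma\,x^d\prod_{|z|\le\rho_-/K}(1-z/x)\prod_{|z|\ge K\rho_+}(1-x/z),\qquad\gamma\ne0 .
\]
For positive $x\in[N^{-61}\rho_-,N^{61}\rho_+]$, each factor in the two products is within $N^{-2}$ of one. Thus $x^{-2d}|p_r(x)|^2$ varies by a factor of at most two on this range. By \eqref{eq:compress}, $E_r(\rho_+)>0$ and \eqref{eq:screen} holds throughout the windows. If $\rho_-=0$, then \eqref{eq:compress} also shows that $E_r$ vanishes at $c$ to order exactly $2d$. So $d$ is allowed and $r$ is removed.

\emph{Each round halves $R$.} The $p_r$ have at most $N^2/2$ zeros in total. The map $z\mapsto(\operatorname{Re}z,|z|^2)$ turns discs with real centers into half-planes, and half-planes cut at most $M^2+2$ subsets from $M$ points. Such discs therefore cut at most $N^4$ subsets from the zeros, and annuli with real centers cut at most $N^8$.

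Consider one of these subsets that contains a zero of $p_r$ for more than half of the $r\in R$. It misses $Z$ with probability at most $2^{-T}$. Hence, except with probability $N^{-3}$, every such annulus that misses $Z$ contains zeros for at most half of the $r\in R$. This applies to $\cI[K]$ after step 2(b). By the preceding paragraph, at least half of $R$ is then removed.

Outside these exceptional events, $R$ ends empty and the final cell is clear. There are fewer than $N$ rounds, so the failure probability is at most $N^{-3}+N(N^{-9}+N^{-3})\le1/N$.
\end{proof}

\section{Why the accuracy term remains}\label{sec:lower}
With exact eigenvalues available, one might hope for a finite formula for $\bar\Phi$. We rule this out and obtain a lower bound that matches Theorem~\ref{thm:det} in $\eps$. The instance is a Weber problem on a line, a type of problem that Bajaj~\cite{bajaj} showed to be unsolvable by radicals.

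An \emph{algebraic computation of degree $d$} starts from a fixed finite list of rationals that includes the input. A step is an arithmetic operation, a complex conjugation, or the choice of a root of a nonzero polynomial of degree at most $d$ with known coefficients. The choice of the next step may depend in any way on $\eps$ and on earlier results.

For rational data of fixed size, each factorization in Theorem~\ref{thm:det} takes a bounded number of steps of degree $m+n$, if singular vectors are found by elimination and orthonormalization. That method uses $\eps$ only to choose the integer $j$. It is therefore a computation of this kind.

\begin{theorem}[Optimal dependence on accuracy]\label{thm:lower}
For every $q\ge7$ there are $G,\Theta\in\Q^{q\times(2q-1)}$ such that, with $b=0$, the optimal direction is unique and has an entry $\alpha$ with the following property. Let $2\le d<2^{q-2}$, a range that includes $d=m+n$. No algebraic computation of degree $d$ produces $\alpha$. Producing a number within $\eps$ of $\alpha$ takes $\Omega(\log\log(1/\eps))$ steps as $\eps\to0$, with a constant depending on $d$ and the initial list.
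\end{theorem}
\begin{proof}
\emph{The instance.} Put $s=q-1$ and $f_j(\lambda)=\lambda/\sqrt{\lambda^2+j^2}$. Let $A(\lambda)$ be block diagonal, with the $1\times1$ block $w_0(2-\lambda)$ and the $1\times2$ blocks $w_j(\lambda,\ j)$ for $1\le j\le s$. Restrict $w$ to the open set where all $w_j>0$ and $w_0<\sum_{j\ge1}w_jf_j(1)$. The minimizer then lies in $(0,1)$ and satisfies
\[
 \sum_{j=1}^sw_jf_j(\lambda^\star)=w_0 .
\]
Since $A(\lambda^\star)$ has full row rank, $P(\lambda^\star)$ is the only optimal direction. Its entries include all the $f_j(\lambda^\star)$.

\emph{The Galois group.} Let $X\subset\C^s$ be the Zariski closure of the arc $(f_1,\dots,f_s)$. It is an irreducible curve. It is defined over $\Q$, because the $f_j$ have rational Taylor coefficients at zero. Continuation around $\lambda=\ii j$ changes the sign of $f_j$ alone. Hence $X$ lies in no hyperplane, and it meets $\{y_1=f_1(1)\}$ in at least $2^{s-1}$ points. Its degree $D$ is thus at least $2^{q-2}$.

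The uniform position theorem says that the monodromy group of the general hyperplane section of an irreducible complex curve of degree $D$ is $S_D$~\cite[Chapter~III, \S1]{acgh}. So the function field of the irreducible variety $\{(y,w):y\in X,\ \sum_jw_jy_j=w_0\}$ has degree $D$ over $\Q(w)$, and its Galois closure has group $S_D$. There are no intermediate fields, so a single coordinate $y_j$ generates it.

By Hilbert's irreducibility theorem, the rational $w$ at which the minimal polynomial of $y_j$ keeps its degree and its group are dense in $\R^{s+1}$~\cite[Chapter~9]{lang}. Choose one in our open set and put $\alpha=f_j(\lambda^\star)$. The Galois closure of $\Q(\alpha)$ has group $S_D$.

Now consider the Galois closure of the numbers produced by a computation of degree $d$. Each step enlarges it by an extension whose group embeds in a power of $S_d$. All composition factors of its group therefore have order at most $d!<D!/2$. The simple group $A_D$ is not among them, so $\alpha$ is never produced.

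\emph{The rate.} Let $h$ be the absolute logarithmic Weil height. By the standard bounds for sums, products, and roots~\cite[Chapter~1]{bg}, a step multiplies one plus the largest height by at most a constant. After $t\ge1$ steps, a computed number $\beta$ thus has $h(\beta)\le C^t$ and degree at most $d^{2t}$. Since $\beta\ne\alpha$, Liouville's inequality gives
\[
 \log|\alpha-\beta|\ge-[\Q(\alpha,\beta):\Q]\,\bigl(h(\alpha)+h(\beta)+\log2\bigr)\ge-C_1^t .
\]
Hence $|\alpha-\beta|\le\eps$ forces $t\ge\log\log(1/\eps)/\log C_1$.
\end{proof}

\paragraph{The role of exact arithmetic.}
In the bit model, even constant direction accuracy is as hard as the sum-of-square-roots problem~\cite{abkm}. That problem asks for the sign of $S=\sum_{j\ge1}\sqrt{n_j}-n_0$, given positive integers $n_j$. If all $n_j$ with $j\ge1$ are squares it is trivial, and otherwise $S\ne0$.

From binary expansions, form integer row vectors $v_j$ with $\|v_j\|^2=n_j$. Let $b=0$, and let $A(\lambda)$ have the diagonal blocks
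\[
 \begin{pmatrix}1+\lambda&0&\lambda\\0&1&-\lambda\\ \lambda&\lambda&0\end{pmatrix},
 \qquad(n_0+1)(1-\lambda),\qquad(1+\lambda)v_j\quad(j\ge1).
\]
The first block, taken from~\cite[Appendix~B.3]{wzx}, has determinant $\lambda^3$, and its nuclear norm has derivative one at zero. Thus $\phi'(0)=S$, and $\lambda^\star$ has the sign of $-S$. By \eqref{eq:subgrad}, the leading $3\times3$ block of every optimal direction is orthogonal, with determinant $-\operatorname{sign}S$. Any approximation with Frobenius error below one reveals this sign.

\section{Application to quantum tests and smoothed directions}\label{sec:apps}
Two related problems reduce to \eqref{eq:problem} and inherit both upper bounds.

\paragraph{Most powerful tests.}
Let $\varrho_0,\varrho_1$ be density matrices and $0<\alpha<1$. The quantum Neyman--Pearson problem~\cite{helstrom} maximizes $\tr(\varrho_1M)$ over Hermitian $0\preceq M\preceq I$ with $\tr(\varrho_0M)=\alpha$. Represent a complex matrix $X+\ii Y$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$. Let $G$, $\Theta$, and $\Phi$ represent $\varrho_1$, $\varrho_0$, and $2M-I$, and put $b=4\alpha-2$.

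Transposition, and conjugation by the matrix representing $\ii I$, preserve the data and the norms. Averaging over the group they generate fixes the center, preserves feasibility, and does not increase the error. The average represents a Hermitian matrix. We thus obtain a test of exact level $\alpha$ within $\eps$ of a most powerful one. The cost bound does not depend on the states or on $\alpha$.

\paragraph{The pseudo-Huber path.}
Assume $n\le m$, transposing if necessary. The line $\left[\begin{smallmatrix}A(\lambda)\\ \delta I\end{smallmatrix}\right]$ has nuclear norm $\sum_i(\sigma_i^2+\delta^2)^{1/2}$, and the upper block of its polar factor is $A(A^TA+\delta^2I)^{-1/2}$. The upper block of its optimal direction is therefore the pseudo-Huber direction studied in~\cite{wzx}. Theorems~\ref{thm:det} and~\ref{thm:random} compute it with a cost bound independent of $\delta$.

\section{Concluding remarks}
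Along a matrix line, the zeros of the squared compound norms play the part that breakpoints play in a weighted median problem. They bound the motion of the polar factor and the variation of the curvature. They can also be searched without being listed. As a result, one linear constraint raises the cost of the spectral steepest direction from one factorization to $O(\log^2q+\log\log(1/\eps))$, for all data.

We do not know whether $\log^2q$ can be lowered to $\log q$, or whether randomness can be removed for normals of large rank. We make no claim about floating-point stability. Several constraints would need a new idea, because a test on a line of multipliers is itself an instance of \eqref{eq:problem}, which by Theorem~\ref{thm:lower} has no finite solution in our model.

\appendix
\section{Proof of the compression lemma}\label{app:compress}
\begin{proof}[Proof of Lemma~\ref{lem:compress}]
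Fix $r\le k\le N/2$. By the Cauchy--Binet formula, $p_r=\ell(\omega_r)$ for the linear functional
\[
 \ell(X)=\frac1{r!}\sum_{I,J}\det(U_I)\,X_{I,J}\,\det(V_J).
\]
Here $U_I$ and $V_J$ are the $r\times r$ row submatrices of $U_r$ and $V_r$.

\emph{Upper bound.} Distinct minors of $U_r$ are orthogonal random variables with second absolute moment $r!$, and the same holds for $V_r$. Hence $\E|\ell(X)|^2=\|X\|^2$. The values of $\omega_r$ span a space of dimension at most $r+1\le N$. The squared norm of $\ell$ on this space has mean at most $N$. By Markov's inequality, that norm is at most $N^3$, except with probability $N^{-5}$.

\emph{Lower bound at one point.} Fix a real $\lambda$ with $E_r(\lambda)>0$, and put $\sigma_J=\prod_{j\in J}\sigma_j(A(\lambda))$. Let $\Gamma$ be an $r\times r$ standard complex Gaussian matrix independent of $V$. Condition on $V$, use unitary invariance, and apply Cauchy--Binet. This shows that $|\ell(\hat\omega_r)|^2$ has the law of
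\[
 \frac{|\det\Gamma|^2}{r!}\,\sum_J\frac{\sigma_J^2}{E_r}\,\frac{|\det V_J|^2}{r!}.
\]
The weights $\sigma_J^2/E_r$ sum to one. By Jensen's inequality,
\[
 \E|\ell(\hat\omega_r)|^{-3/2}\le\mu^2,\qquad \mu=\E\bigl(|\det\Gamma|^2/r!\bigr)^{-3/4}.
\]
The variable $|\det\Gamma|^2$ is distributed as a product of independent gamma variables $\gamma_1,\dots,\gamma_r$ of unit scale and shapes $1,\dots,r$~\cite{goodman}. We have $\E\gamma_1^{-3/4}<4$, and $\E\gamma_j^{-3/4}\le(\E\gamma_j^{-1})^{3/4}=(j-1)^{-3/4}$ for $j\ge2$. Hence $\mu\le4r^{3/4}$, and
\begin{equation}\label{eq:smallball}
 \Pr\bigl\{|\ell(\hat\omega_r)|<2N^{-22}\bigr\}\le16N^{3/2}(2N^{-22})^{3/2}\le46N^{-63/2}.
\end{equation}

\emph{Lower bound everywhere.} The first estimate in \eqref{eq:coords} holds wherever $E_r\ne0$. The curve $\hat\omega_r$ therefore consists of at most $r+1$ arcs of total length at most $\pi r$. It has an $N^{-25}$-net of at most $3N^{26}$ points. By \eqref{eq:smallball}, $|\ell|\ge2N^{-22}$ on the net, except with probability $138N^{-11/2}\le N^{-4}$. Combined with the norm bound, this gives $N^{-22}\le|\ell|\le N^3$ on the whole curve.

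At real zeros of $E_r$, all terms in \eqref{eq:compress} vanish. Summing the failure probabilities over $r$ completes the proof.
\end{proof}

\section{Proof of the screening lemma}\label{app:screen}
We cancel the poles of a Laurent polynomial with the Ahlfors functions of a real set, in the explicit form due to Pommerenke~\cite{pom}.

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Put $L=N^{51}$, $H=N^{53}$, and
\[
 f(z)=\frac{z^{-2d}E_r(z)}{\rho_+^{-2d}E_r(\rho_+)}=\sum_{|j|\le N}f_jz^j .
\]
Then $f(\rho_+)=1$. By hypothesis, $|f|\le L$ on sets $S_\pm\subset W_\pm$, each a finite union of compact intervals, with
\[
 \Lambda_\pm:=\int_{S_\pm}\frac{dt}t\ge4\log N .
\]
If $\rho_-=0$, then $f$ is a polynomial. In that case take $S_-=\emptyset$ and omit the factor $B_0$ below.

On the complement of $S=S_-\cup S_+$ in the Riemann sphere, define
\[
 \Psi(z)=\exp\Bigl(\frac12\int_S\frac{dt}{t-z}\Bigr),\qquad
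 B_\infty=\frac{\Psi-1}{\Psi+1},\qquad B_0=\frac{\Psi(0)-\Psi}{\Psi(0)+\Psi}.
\]
The integral has imaginary part in $(-\pi,\pi)$, so $\operatorname{Re}\Psi>0$. Also $\Psi(\infty)=1$ and $\Psi(0)=e^{(\Lambda_-+\Lambda_+)/2}$. Thus $B_\infty$ and $B_0$ have modulus below one and vanish at $\infty$ and $0$, respectively. The function $f\,(B_0B_\infty)^N$ is holomorphic off $S$, and the maximum principle bounds it by $L$.

Put $\alpha=2\rho_-/H$ and $\beta=H\rho_+/2$, so that $S_-\subset(0,\alpha/2]$ and $S_+\subset[2\beta,\infty)$. For $\alpha\le|z|\le\beta$,
\[
 \Bigl|\int_{S_-}\frac{dt}{t-z}\Bigr|\le1,\qquad
 \Bigl|\int_{S_+}\frac{dt}{t-z}-\Lambda_+\Bigr|\le\int_{2\beta}^\infty\frac{2\beta}{t^2}\,dt=1 .
\]
Hence $\bigl|\log|\Psi(z)|-\Lambda_+/2\bigr|\le1$, so both $|1/\Psi(z)|$ and $|\Psi(z)/\Psi(0)|$ are at most $e/N^2$. Each of $|B_0|$ and $|B_\infty|$ is then at least $1-2e/N^2$. It follows that $|B_0B_\infty|^N\ge1-4e/N\ge1/2$, and $|f|\le2L$ on this annulus.

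Cauchy's estimates give $|f_j|\le2L\beta^{-j}$ and $|f_{-j}|\le2L\alpha^j$ for $j\ge1$. When $\rho_-/2<|z|<2\rho_+$, both $|z|/\beta$ and $\alpha/|z|$ are at most $4/H$. Therefore
\[
 |f(z)-f_0|\le32L/H<1/2 .
\]
This holds in particular at $z=\rho_+$. So $|f(z)-1|<1$ throughout $\cI[2]$, and $E_r$ has no zero there.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abkm} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen, \emph{On the complexity of numerical analysis}, SIAM J. Comput., 38 (2009), pp.~1987--2006.
\bibitem{acgh} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves, Volume I}, Springer, 1985.
\bibitem{bajaj} C.~Bajaj, \emph{The algebraic degree of geometric optimization problems}, Discrete Comput. Geom., 3 (1988), pp.~177--191.
\bibitem{bvd} T.~Beelen and P.~Van Dooren, \emph{An improved algorithm for the computation of Kronecker's canonical form of a singular pencil}, Linear Algebra Appl., 105 (1988), pp.~9--65.
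\bibitem{bn} G.~Binyamini and D.~Novikov, \emph{Complex cellular structures}, Ann. of Math., 190 (2019), pp.~145--248.
\bibitem{bg} E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.
\bibitem{be} P.~Borwein and T.~Erd\'elyi, \emph{Sharp extensions of Bernstein's inequality to rational spaces}, Mathematika, 43 (1996), pp.~413--423.
\bibitem{clarkson} K.~L. Clarkson, \emph{New applications of random sampling in computational geometry}, Discrete Comput. Geom., 2 (1987), pp.~195--222.
\bibitem{goodman} N.~R. Goodman, \emph{The distribution of the determinant of a complex Wishart distributed matrix}, Ann. Math. Statist., 34 (1963), pp.~178--180.
\bibitem{hw} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom., 2 (1987), pp.~127--151.
\bibitem{helstrom} C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory}, Academic Press, 1976.
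\bibitem{hmp} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak, \emph{Solving singular generalized eigenvalue problems. Part II: Projection and augmentation}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~1589--1618.
\bibitem{kks} E.~Kaltofen, M.~S. Krishnamoorthy, and B.~D. Saunders, \emph{Parallel algorithms for matrix normal forms}, Linear Algebra Appl., 136 (1990), pp.~189--208.
\bibitem{lang} S.~Lang, \emph{Fundamentals of Diophantine Geometry}, Springer, 1983.
\bibitem{li95} R.-C. Li, \emph{New perturbation bounds for the unitary polar factor}, SIAM J. Matrix Anal. Appl., 16 (1995), pp.~327--332.
\bibitem{li97} R.-C. Li, \emph{Relative perturbation bounds for the unitary polar factor}, BIT, 37 (1997), pp.~67--75.
\bibitem{pom} Ch.~Pommerenke, \emph{\"Uber die analytische Kapazit\"at}, Arch. Math., 11 (1960), pp.~270--277.
\bibitem{pk} L.~Porkolab and L.~Khachiyan, \emph{On the complexity of semidefinite programs}, J. Global Optim., 10 (1997), pp.~351--365.
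\bibitem{ren87} J.~Renegar, \emph{On the worst-case arithmetic complexity of approximating zeros of polynomials}, J. Complexity, 3 (1987), pp.~90--113.
\bibitem{ren06} J.~Renegar, \emph{Hyperbolic programs, and their derivative relaxations}, Found. Comput. Math., 6 (2006), pp.~59--79.
\bibitem{rog} W.~Rogosinski, \emph{\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen}, Math. Z., 35 (1932), pp.~93--121.
\bibitem{wzx} H.~Wang, Y.~Zhang, and Y.~Xu, \emph{Smoothing bias and direction recovery at boundary minima of the nuclear norm along matrix lines}, arXiv:2611.22963, 2026.
\bibitem{watson} G.~A. Watson, \emph{Characterization of the subdifferential of some matrix norms}, Linear Algebra Appl., 170 (1992), pp.~33--45.
\bibitem{sso} T.~Xie, H.~Luo, H.~Tang, et al., \emph{Controlled LLM training on spectral sphere}, arXiv:2601.08393, 2026.
\bibitem{ye} Y.~Ye, \emph{Combining binary search and Newton's method to compute real roots for a class of real functions}, J. Complexity, 10 (1994), pp.~271--280.
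\end{thebibliography}
\end{document}
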